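# The Price of an Unknown Dose–Response Curve under Realized-Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential dosing, each patient's toxicity should exceed a threshold only with small probability. Dragazis and Pacchiano model this as a contextual bandit with a realized-cost constraint and obtain $\tilde O(d\sqrt T)$ regret when the dose–response curve is known. We determine how far this guarantee extends to an unknown increasing Lipschitz curve. Under Gaussian noise, the minimax cost of not knowing the curve is $\tilde\Theta(T^{1/3})$ for oblivious contexts and $\tilde\Theta(T^{3/5})$ for adaptive contexts. The $\tilde O(d\sqrt T)$ bound therefore survives in the first case. In the second, no finite amount of smoothness restores it. If the violation probability must also be controlled conditionally on the past, the cost is $\tilde\Theta(T^{3/5})$ even for oblivious contexts. One algorithm, with two tunings, attains all of these rates by randomizing between doses on both sides of the feasibility boundary. Algorithms that give only feasible doses incur $\Omega(T^{2/3})$. We also show that known but distinct reward and cost curves can force nearly linear regret on such algorithms, and that randomization removes this obstacle.

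## 1 Introduction

Bandit methods are used to allocate doses in adaptive trials, where the learner must treat the current patient well while gathering information for later ones [4, 11]. Toxicity in one patient cannot be offset by caution with another, so safety is often imposed separately in every round [3, 14].

Dragazis and Pacchiano [6] impose the stage-wise constraint on the realized cost, $\mathbb P(C_t>\tau)\le\delta$. In their model a dose $\alpha$ multiplies both signals, including their noise, by a factor $g(\alpha)$. Their algorithm inverts $g$ to find the largest dose it can certify, and has regret $\tilde O(d\sqrt T)$ for stochastic and adversarial contexts. It needs $g$ exactly, although this curve is usually among the things a dosing study is run to learn.

Unknown monotone responses have been studied in safe best-arm identification [18] and in safe Gaussian-process optimization [12]. These works require each selected action to be feasible. A realized-cost constraint asks for less, because its probability may include the learner's randomization and the past data. For parametric dose finding, this distinction separates the approach of Eichhorn and Zacks [7] from that of Robinson [15]. To our knowledge, its effect on minimax regret with a nonparametric curve has not been determined. We therefore ask:

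*How much regret is unavoidable under a realized-cost constraint when the dose–response curve must be learned?*

The answer depends on what the probability is conditioned on, and on whether the contexts can react to the data. The table gives the minimax regret when the curve is the only unknown. Unknown linear parameters add $O(d\sqrt T\log T)$ to the upper bounds.

| Guarantee in every round | Oblivious contexts | Adaptive contexts |
|---|---|---|
| $\mathbb P(C_t>\tau)\le\delta$ | $\tilde\Theta(T^{1/3})$ | $\tilde\Theta(T^{3/5})$ |
| The same, conditionally on the past | $\tilde\Theta(T^{3/5})$ | $\tilde\Theta(T^{3/5})$ |
| The selected dose is feasible | $\Omega(T^{2/3})$ | $\Omega(T^{2/3})$ |

The last row has the familiar exponent of Lipschitz bandits [10]. We include it to show that the first two rows cannot be reached with feasible doses alone.

Several ingredients come from earlier work. Randomizing between neighboring doses is an established device in trial design [13]. Unbiased rounding has a quadratic cost, which also underlies the $T^{1/3}$ bound for $\ell_2$-calibration in [8]. We estimate a reciprocal by a Neumann series with independent factors, as in [2], and use least-squares confidence sets in the style of [16]. Our lower bounds use Assouad's method [17], and the $T^{1/3}$ bound uses a bias–variance argument of the kind developed in [5].

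Our contributions are the following:

- We give an algorithm that attains the first two rows, with only logarithmic dependence on the Lipschitz constant. It offsets the risk of each exploratory dose within the same round (Theorem 1).
- We prove matching lower bounds, which hold even for curves with bounded second derivative (Theorem 2).
- Dragazis and Pacchiano state in a footnote that distinct reward and cost curves cause no further difficulty. We show that this extension can force regret $T^{1-\varepsilon}$, for any $\varepsilon>0$, on every algorithm that gives only feasible doses. Randomization recovers $\tilde O(d\sqrt T)$ (Theorem 3).

## 2 Model and Problem Formulation

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $x_+=\max\{x,0\}$. The threshold $\tau>0$ and the level $\delta\in(0,1/2)$ are fixed, and constants may depend on them. A tilde hides logarithmic factors.

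In round $t\in[T]$, the learner sees a context $X_t$, selects a dose $\alpha_t\in[0,1]$, and observes
$$R_t=g(\alpha_t)(r_t+\xi^r_t),\qquad C_t=g(\alpha_t)(c_t+\xi_t^c),$$
where $r_t=\langle X_t,\theta^*\rangle$ and $c_t=\langle X_t,\mu^*\rangle$. We call $g(\alpha)$ the *exposure* of dose $\alpha$.

Contexts are *oblivious* if their sequence is independent of the noise and of the learner's randomization. They are *adaptive* if $X_t$ may depend on earlier contexts, doses and signals. The history $\mathcal H_t$ records everything through round $t$, including the learner's coin flips.

### 2.1 Assumptions

**Assumption 1 (Bounded parameters and contexts).** $\theta^*,\mu^*,X_t\in\mathbb B$.

**Assumption 2 (Gaussian noise).** In each round, $\xi_t^r$ and $\xi_t^c$ are fresh independent $N(0,1)$ variables.

**Assumption 3 (Unknown curve).** The learner knows only that $g\in\mathcal G_L$, the class of strictly increasing $L$-Lipschitz functions with $g(0)=0$ and $g(1)=1$.

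Assumption 2 is a special case of the sub-Gaussian assumption in [6], and our upper bounds use it. Some information about the noise is needed once $g$ is unknown. If the noise may vanish, doubling $g$ on the low doses and halving $\theta^*$ and $\mu^*$ leaves the data at those doses unchanged, but can change the feasible set of [6].

### 2.2 Constraint Formulation

At exposure $z$ and mean cost $c$, the probability of a violation is
$$p(z,c)=1-\Phi(\tau/z-c),\qquad p(0,c)=0 .$$
It is nondecreasing in both arguments. With $b=\Phi^{-1}(1-\delta)$, the largest feasible exposure is
$$\zeta(c)=\frac{\tau}{\max\{\tau,b+c\}},$$
which is nonincreasing and $(1/\tau)$-Lipschitz. As in [6], regret is measured against the best feasible dose:
$$\mathcal R(T)=\sum_{t=1}^T\big[(r_t)_+\,\zeta(c_t)-r_t\,g(\alpha_t)\big].$$

Let $p_t=\mathbb P(C_t>\tau\mid\mathcal H_{t-1},X_t)$. We distinguish three guarantees, each required on every instance under consideration.

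- An algorithm is **marginally safe** if $\mathbb P(C_t>\tau)\le\delta$ for every $t$.
- It is **conditionally safe** if, with probability at least $1-1/T$, $p_t\le\delta$ for all $t$.
- It is **dose-wise safe** if, with probability at least $1-1/T$, $g(\alpha_t)\le\zeta(c_t)$ for all $t$.

The first is the requirement stated in the introduction of [6]. The second constrains the distribution of the action, as in [14]. The third is the type of guarantee that the algorithm of [6] provides.

The feasible set in [6] uses the tail bound $\sqrt{2\log(1/\delta)}\ge b$ in place of $b$. Our comparator is thus at least as strong, and our upper bounds also hold against theirs. Their set is the exact feasible set at a smaller $\delta$, so our dose-wise lower bounds apply to it as well. The other lower bounds concern the exact comparator.

## 3 Proposed Algorithm

The algorithm surrounds each target exposure with two *anchor* doses and mixes them to obtain the desired mean exposure. If the anchors lie within $O(h)$ of the target, mixing raises the violation probability by only $O(h^2)$. Closer anchors are found through occasional *probes*. The mixing weights are adjusted to offset the probe, and the probability of probing a dose grows as its exposure becomes better known. Rounds without a probe are called *regular*.

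The algorithm has a precision parameter $\nu\in\{1,2\}$. Define
$$z_0=\zeta(2),\qquad M=\tfrac12\sup_{z\in(0,1],\,c\in[-1,2]}|\partial_z^2p(z,c)|,\qquad A=200+\frac{36M+1}{\tau\phi(b)}.$$
Let $h_0$ be the largest power of $1/2$ not exceeding $\min\{1/2000,\,z_0/5,\,1/(2A)\}$, and let $h_*$ be the largest not exceeding $T^{-1/(2\nu+1)}$. Set
$$m=\lceil2\log_2(2LT)\rceil,\qquad \Gamma=48\log T,\qquad n(h)=\lceil10^6\,\Gamma h^{-2\nu}\rceil .$$
The *microdose* is $1/(LT)$, whose exposure lies in $(0,1/T]$.

We assume that $T$ exceeds a constant depending on $\tau$ and $\delta$. In particular, $T^{-1/2}\le h_*\le h_0$. For smaller $T$, the zero dose is safe and has constant regret.

### 3.1 Confidence Bounds from Signs

Every regular round uses a positive dose. The indicator $\mathbf 1\{C_t>0\}$ then has mean $\Phi(c_t)$, whatever $g$ is. With sums over the regular rounds $j<t$, let
$$\mathcal L_t(\mu)=\sum_j\big(\mathbf 1\{C_j>0\}-\Phi(\langle X_j,\mu\rangle)\big)^2,\qquad \Sigma_t=\mathbf I+\sum_jX_jX_j^\top.$$
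Put $\beta=3+d\log(3T)+4\log T$ and $\mathcal C^c_t=\{\mu\in\mathbb B:\mathcal L_t(\mu)\le\min_{\mathbb B}\mathcal L_t+\beta\}$. Define $\mathcal C_t^r$ in the same way from the signs of the rewards, and set
$$\bar r_t=\max_{\theta\in\mathcal C_t^r}\langle X_t,\theta\rangle,\qquad \bar c_t=\frac1T+\max_{\mu\in\mathcal C_t^c}\langle X_t,\mu\rangle,\qquad w_t=\frac1T+9\sqrt\beta\,\|X_t\|_{\Sigma_t^{-1}}.$$
If $\theta^*$ and $\mu^*$ are known, we use $\bar r_t=r_t$, $\bar c_t=c_t+1/T$ and $w_t=1/T$ instead. The *target* of round $t$ is $\zeta_t=\zeta(\bar c_t)\in[z_0,1]$.

### 3.2 Construction of the Anchors

Let $\psi(c)=\mathbb E|c+\xi|$ for $\xi\sim N(0,1)$. A probe in round $t$ records $Y_t=|C_t|/\psi(\bar c_t)$, an estimate of its exposure.

A *cell* is a dyadic interval $(s-h,s]\subseteq(0,1]$ of width $h\in[h_*,h_0]$. It is a *top cell* if $s+4h\ge1$. A *batch* of this cell consists of $n(h)$ probes of one dose, and its output is their mean. A cell is *calibrated* once it has completed the following batches, in order.

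1. **Search.** Find an anchor $a^-$ for the level $s-4h$ and an anchor $a^+$ for the level $s+4h$. A top cell skips the second search and takes $a^+=1$.

   Each search starts from the interval between the parent cell's anchors, or from $[0,1]$ if $h=h_0$, and makes $m$ bisection steps. A step runs a batch at the midpoint. It keeps the upper half if the output is below the level, and the lower half otherwise. The anchor is the final right endpoint.

2. **Measurement.** Run $m$ new batches at each anchor. The differences of paired outputs give estimates $\hat\Delta_1,\dots,\hat\Delta_m$ of $\Delta=z^+-z^-$, where $z^\pm=g(a^\pm)$. One further batch gives an estimate $\hat z^+$ of $z^+$.

We estimate $1/\Delta$ by $\hat\Lambda=\Lambda(\hat\Delta_1,\dots,\hat\Delta_m)$, where
$$\Lambda(u)=\frac1{10h}\sum_{k=0}^m\prod_{i=1}^k\Big(1-\frac{u_i}{10h}\Big).$$
This function is affine in each coordinate, so independent zero-mean errors in its arguments do not bias it.

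> **Algorithm 1: Balanced Probing.** In each round $t$:
>
> 1. If $\bar r_t<0$, give the microdose. Otherwise, if $\zeta_t=1$, give dose $1$. In either case, end the round.
> 2. Call a cell *eligible* if it contains $\zeta_t$ and its squared width is at least $w_t$. Let $I$ be the narrowest calibrated eligible cell and $J$ the widest uncalibrated eligible cell, when they exist.
> 3. If $J$ does not exist, set $\rho=0$. Otherwise let $h_J$ be its width, $a$ the dose of its current batch, $i$ the number of probes in that batch so far, and $\hat z$ their mean ($\hat z=\zeta_t$ if $i=0$). Set
> $$\rho=\frac{\delta}{20}\sqrt{\frac{\max\{i,1\}}{n(h_J)}}.$$
> 4. If $I$ does not exist, probe $a$ with probability $\rho$ and give the microdose otherwise.
> 5. If $I$ exists, use its width $h$, its anchors and its estimates. Set $y=\zeta_t-Ah^2$ and $q=\hat\Lambda N$, where
> $$N=\begin{cases}1-y&\text{if $I$ is a top cell},\\ \hat z^+-y-\rho(\hat z^+-\hat z)&\text{otherwise.}\end{cases}$$
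> Probe $a$ with probability $\rho$, give $a^-$ with probability $q$ clipped to $[0,1-\rho]$, and give $a^+$ otherwise.

A cell receives probes only after its ancestors are calibrated. Hence $I$ is the parent of $J$ when both exist, and $a$ lies between the anchors of $I$. We call a round that uses Step 5 *balanced* and denote this event by $B_t$.

## 4 The "Good Event"

Let $\mathcal E=\mathcal E_1\cap\mathcal E_2$, where:

- $\mathcal E_1$ is the event that $r_t\le\bar r_t\le r_t+w_t$ and $c_t+1/T\le\bar c_t\le c_t+w_t$ for all $t$.
- $\mathcal E_2$ is the event that, for every batch and every $i$, the sum of $Y_t-g(\alpha_t)\psi(c_t)/\psi(\bar c_t)$ over the first $i$ probes of the batch has absolute value at most $\sqrt{\Gamma i}$.

**Lemma 1.** *For adaptive contexts, $\mathbb P(\mathcal E)\ge1-4T^{-4}$. Moreover, $W:=\mathbb E\sum_tw_t=O(d\sqrt T\log T)$, and $W=1$ if $\theta^*$ and $\mu^*$ are known.*

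All proofs are in the appendix.

## 5 Regret Analysis – Upper Bounds

Consider a balanced round whose cell $I$ has width $h=h_t$. Let $N^*$ be the value of $N$ with $\hat z^+$ and $\hat z$ replaced by $z^+$ and $g(a)$. Define the *balancing error* $Q_t=N^*-\Delta\hat\Lambda N$. Let $\lambda_t=\rho(1-g(a))$ if $I$ is a top cell, and $\lambda_t=0$ otherwise. If $q$ is not clipped, the mean exposure in this round is
$$z^+-q\Delta-\rho\big(z^+-g(a)\big)=\zeta_t-Ah^2-\lambda_t+Q_t.\tag{1}$$

We call the anchors of a cell *accurate* if
$$|z^--(s-4h)|\le h\qquad\text{and}\qquad|z^+-\min\{s+4h,1\}|\le h.$$
Put $e(h)=h^\nu/1000+2h^2$, and note that $e(h)\le h/500$.

**Lemma 2.** *On $\mathcal E$, every calibrated cell has accurate anchors. In every balanced round, $q$ is not clipped, all possible exposures are within $6h$ of $\zeta_t$, $0\le\lambda_t\le h$, and $|Q_t|\le64e(h)$.*

For $\nu=2$ this gives $|Q_t|\le200h^2$, which the margin $Ah^2$ absorbs. For $\nu=1$ the batches are much shorter, and the error is typically far larger than the margin. With oblivious contexts, it cancels on average.

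**Lemma 3.** *Suppose that $\nu=2$ or that the contexts are oblivious. If $v_t$ is a function of $(r_t,\bar c_t)$ with $|v_t|\le V$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal E\cap B_t}\,(v_tQ_t-200|v_t|h_t^2)\big]\le2VT^{-2}.$$

Combining these lemmas gives the upper bounds.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 has the following guarantees.*

*(a) With $\nu=1$ and oblivious contexts, it is marginally safe and*
$$\mathbb E\mathcal R(T)=O\big(T^{1/3}\log T\log(LT)+d\sqrt T\log T\big).$$

*(b) With $\nu=2$ and adaptive contexts, it is both marginally and conditionally safe, and*
$$\mathbb E\mathcal R(T)=O\big(T^{3/5}\log T\log(LT)+d\sqrt T\log T\big).$$

*The term $d\sqrt T\log T$ is absent if $\theta^*$ and $\mu^*$ are known.*

No lower bound on the slope of $g$ is needed, so nearly flat regions are allowed.

## 6 Regret Analysis – Lower Bounds

For an integer $\ell\ge1$, let $\mathcal G^{(\ell)}\subset\mathcal G_2$ consist of the smooth curves with $1/2\le g'\le3/2$ and $|g^{(j)}|\le1$ for $2\le j\le\ell$.

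We take $2<\tau<1+b$, a range that is nonempty for every $\delta\le0.15$. If $\tau\ge1+b$, every dose is feasible. The condition $\tau>2$ makes $p(\cdot,c)$ convex, so a learner that knows the instance gains nothing from randomizing.

**Theorem 2.** *Let $2<\tau<1+b$ and $d=1$, and let $\theta^*=\mu^*=1$ be known. Consider an algorithm that has one of the guarantees below for every $g\in\mathcal G^{(\ell)}$. Then the corresponding bound holds for some such $g$ and i.i.d. contexts, with constants depending only on $\tau,\delta,\ell$.*

*(a) If $\ell\ge2$ and the algorithm is marginally safe for oblivious contexts, then $\mathbb E\mathcal R(T)=\Omega(T^{1/(\ell+1)})$.*

*(b) If $\ell\ge2$ and the algorithm is marginally safe for adaptive contexts, or conditionally safe for oblivious contexts, then $\mathbb E\mathcal R(T)=\Omega(T^{(\ell+1)/(2\ell+1)})$.*

*(c) If $\ell=1$ and the algorithm is dose-wise safe for oblivious contexts, then $\mathbb E\mathcal R(T)=\Omega(T^{2/3})$.*

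For $\ell=2$, parts (a) and (b) match Theorem 1. Thus Lipschitz curves have the same minimax exponents as curves with bounded second derivative.

The exponent in (b) exceeds $1/2$ for every $\ell$. Hence no finite smoothness assumption can replace knowledge of $g$ in the adversarial guarantee of [6]. The regret in (b) is incurred on i.i.d. contexts, so the learner pays for protection against adaptivity even when none occurs.

## 7 Distinct Reward and Cost Curves

We now consider the extension mentioned in the first footnote of [6]:
$$R_t=g_r(\alpha_t)(r_t+\xi_t^r),\qquad C_t=g_c(\alpha_t)(c_t+\xi_t^c),$$
where $g_r$ and $g_c$ are *known* increasing bijections of $[0,1]$. A dose is feasible if $g_c(\alpha)\le\zeta(c_t)$, and the comparator earns $(r_t)_+\,g_r(g_c^{-1}(\zeta(c_t)))$. Where $g_c$ is nearly flat, a small safety margin forces a large reduction in dose.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

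*(a) Let $\tau<1+b$ and let $k\ge3$ be odd. There is a polynomial $g_c$ of degree $k$ such that, with $g_r(\alpha)=\alpha$ and $d=1$, every dose-wise safe algorithm has worst-case expected regret $\Omega(T^{1-1/(2k)})$.*

*(b) For every pair $(g_r,g_c)$, some algorithm is marginally and conditionally safe for adaptive contexts and has expected regret $O(d\sqrt T\log T)$. The constant does not depend on the curves.*

Already for a cubic cost curve, giving only feasible doses costs $\Omega(T^{5/6})$.

## 8 Conclusions

We determined, up to logarithmic factors, the regret caused by an unknown dose–response curve under a realized-cost constraint. Among the settings considered, the $\tilde O(d\sqrt T)$ guarantee for known curves persists exactly when safety is marginal and contexts are oblivious. Marginal safety averages over earlier patients' outcomes, and strengthening it to conditional safety raises the exponent from $1/3$ to $3/5$.

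We have not determined the rate when the reward and cost curves are both distinct and unknown, or when the noise law must be learned together with the curve.

# Appendix

## A Good Event

### A.1 Proof of Lemma 1

**The event $\mathcal E_1$.** For a regular round $j$, put
$$\epsilon_j=\mathbf 1\{C_j>0\}-\Phi(c_j),\qquad D_j(\mu)=\Phi(\langle X_j,\mu\rangle)-\Phi(c_j).$$
Whether a round is regular is decided before its noise is drawn. By Hoeffding's lemma, $\exp\sum_j(2\epsilon_jD_j-D_j^2/2)$ is therefore a supermartingale for each fixed $\mu$.

Apply Ville's inequality at each point of a $(1/T)$-net of $\mathbb B$ of size at most $(3T)^d$. Moving $\mu$ to the net changes each summand by at most $3/T$. Hence, with probability at least $1-T^{-4}$, for all $t$ and all $\mu\in\mathbb B$,
$$\mathcal L_t(\mu)-\mathcal L_t(\mu^*)=\sum_j(D_j^2-2\epsilon_jD_j)\ge\tfrac12\sum_jD_j^2-\beta .$$
It follows that $\mu^*\in\mathcal C^c_t$, and that every $\mu\in\mathcal C_t^c$ has $\sum_jD_j^2\le4\beta$. Since $\Phi'\ge\phi(1)$ on $[-1,1]$, such a $\mu$ satisfies
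$$\|\mu-\mu^*\|^2_{\Sigma_t}\le4+4\beta/\phi(1)^2\le81\beta .$$
Cauchy–Schwarz gives the required bounds on $\bar c_t$. The same argument applies to $\bar r_t$, so $\mathbb P(\mathcal E_1^c)\le2T^{-4}$.

**The event $\mathcal E_2$.** Since $\psi\ge\sqrt{2/\pi}$, the variable $Y_t$ is a $2$-Lipschitz function of $\xi_t^c$. Such a function of a standard normal variable is $2$-sub-Gaussian after centering [9, Theorem 5.5]. Number the batches in the order of their first probes. For a fixed batch number and a fixed $i$, the martingale Chernoff bound gives failure probability at most $2e^{-\Gamma/8}=2T^{-6}$. There are at most $T^2$ such pairs, so $\mathbb P(\mathcal E_2^c)\le2T^{-4}$.

**Total width.** By the elliptic potential lemma [1, Lemma 11], the sum of $\|X_t\|^2_{\Sigma_t^{-1}}$ over regular rounds is at most $2d\log(1+T)$. Given $\mathcal H_{t-1}$ and $X_t$, round $t$ is regular with probability at least $1/2$. Cauchy–Schwarz now gives
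$$W\le1+18\sqrt{2\beta dT\log(1+T)}.\qquad\blacksquare$$

## B Regret Analysis – Upper Bounds

### B.1 Two Preliminary Bounds

Consider a balanced round whose cell has accurate anchors. We have $\zeta_t\in(s-h,s]$, and $y\in(s-1.5h,s]$ because $Ah\le1/2$. Accuracy gives $z^-\in[s-5h,s-3h]$. It also gives $z^+\in[s+3h,s+5h]$, except in a top cell, where $z^+=1\in[s,s+4h]$. Finally, $g(a)\in[z^-,z^+]$ and $\rho\le1/40$.

Consequently, all three exposures are within $6h$ of $\zeta_t$, we have $0\le\lambda_t\le h$, and
$$\Delta\in[3h,10h],\qquad \frac{N^*}{\Delta}\in\begin{cases}[0,\,0.85]&\text{in a top cell},\\ [0.275,\,0.85]&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 4.** *Assume (2), and let $2h^2\le e\le h/500$. If $|u_i-\Delta|\le2e$ for all $i$ and $|N'-N^*|\le2e$, then*
$$|\Delta\Lambda(u)-1|\le6e/h\le0.012\qquad\text{and}\qquad|N^*-\Delta\Lambda(u)N'|\le64e .$$

*Proof.* Summing the geometric series gives
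$$|\Delta\Lambda(\Delta,\dots,\Delta)-1|\le0.7^{m+1}\le1/T\le e/h.$$
Every factor $1-u_i/(10h)$ has absolute value at most $0.8$ and is within $2e/(10h)$ of $1-\Delta/(10h)$. Hence
$$\Delta\,|\Lambda(u)-\Lambda(\Delta,\dots,\Delta)|\le\frac{2e}{10h}\sum_{k\ge1}k\,0.8^{k-1}=\frac{5e}h .$$
This proves the first claim. The quantity in the second claim is at most $10h\cdot6e/h+1.012\cdot2e\le64e$. $\blacksquare$

### B.2 Proof of Lemma 2

Work on $\mathcal E$. The function $\psi$ is $1$-Lipschitz, and every probe for a cell of width $h$ has $w_t\le h^2$. Thus $|\psi(c_t)/\psi(\bar c_t)-1|\le2h^2$. The mean of the first $i$ probes of a batch therefore differs from the true exposure by at most
$$\sqrt{\Gamma/i}+2h^2.\tag{3}$$
For a complete batch this is at most $e(h)$.

We prove accuracy by induction from wide cells to narrow ones. First, the exposures at the ends of each starting interval enclose the level sought:

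- A cell of width $h_0$ that receives a probe has $s\ge z_0>4h_0$, so the levels it searches for lie in $[0,1]$.
- The levels of a child of $(s-h,s]$ lie in $[s-2.5h,\min\{s+2h,1\}]$. By induction, this is contained in the parent's interval $[z^-,z^+]$.

Now consider a search for level $l$ in a cell of width $h$. By (3), the left endpoint always has exposure at most $l+e(h)$, and the right endpoint always has exposure at least $l-e(h)$. After $m$ steps, the two exposures differ by at most $L2^{-m}$. The anchor's exposure is thus within $e(h)+L2^{-m}\le h$ of $l$.

Next consider a balanced round. If $J$ exists and $i\ge1$, then (3), applied at width $h/2$, gives
$$\rho|\hat z-g(a)|\le\sqrt{\Gamma/n(h/2)}+2h^2\le e(h).$$
If $i=0$, then $\rho|\hat z-g(a)|\le6h/\sqrt{n(h/2)}\le h^2$.

In a top cell $N=N^*$. In any other cell,
$$N-N^*=(1-\rho)(\hat z^+-z^+)+\rho(\hat z-g(a)).$$
Therefore $|N-N^*|\le2e(h)$. Also $|\hat\Delta_j-\Delta|\le2e(h)$ for every $j$, so Lemma 4 gives $|Q_t|\le64e(h)$.

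Finally, (2) and Lemma 4 show that $q=(\Delta\hat\Lambda)(N/\Delta)\in[0,0.87]$, so $q$ is not clipped. The remaining claims were proved in B.1. $\blacksquare$

### B.3 Proof of Lemma 3

For $\nu=2$, Lemma 2 shows that the integrand is nonpositive. Suppose now that the contexts are oblivious, and condition on their whole sequence.

**Step 1: the schedule is independent of the probe noise.** Generate each round $j$ from four independent sources:

- a uniform variable $U_j$, with a probe occurring exactly when $U_j<\rho$;
- a second uniform variable, used to choose between the anchors;
- a noise pair $\xi_j$, used if the round is regular;
- a noise pair $\xi_j'$, used if the round is a probe.

This does not change the law of the interaction. Let $\mathcal P=\sigma(U_j,\xi_j:j\le T)$.

The signs observed in a regular round do not depend on its dose. The number and the sizes of a cell's batches are fixed in advance. By induction on $j$, the following are therefore $\mathcal P$-measurable: the bounds $\bar r_j,\bar c_j,w_j$, the cells $I$ and $J$, the probability $\rho$, and the assignment of rounds to batches. In particular, $\mathcal E_1$ and $B_t$ belong to $\mathcal P$.

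**Step 2: the estimates are conditionally independent.** At the start of round $t$, the mean of any nonempty batch equals the exposure of its dose times a *factor*. This factor is the average of $|c_j+\xi_j'^{\,c}|/\psi(\bar c_j)$ over the rounds of the batch so far. Given $\mathcal P$, distinct batches use disjoint sets of the variables $\xi'_j$, so their factors are independent.

Let $\mathcal F$ be generated by $\mathcal P$ and the factors of all search batches completed before round $t$. The doses $a^-,a^+,a$ are $\mathcal F$-measurable. So are $\Delta,N^*,v_t,h_t$ and the event
$$G=\mathcal E_1\cap B_t\cap\{\text{the anchors of }I\text{ are accurate}\}.$$
We have conditioned neither on the measurement batches of $I$ nor on the unfinished batch of $J$. Thus $\hat\Delta_1,\dots,\hat\Delta_m,\hat z^+,\hat z$ are independent given $\mathcal F$.

**Step 3: moments.** On $G$, each batch mean entering these estimates has conditional bias at most $2h^2$. If $i=0$, then $\rho|\hat z-g(a)|\le h^2$, as in B.2. Since $\Lambda$ is affine in each coordinate,
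$$\mathbb E[Q_t\mid\mathcal F]=N^*-\Delta\,\Lambda\big(\mathbb E[\hat\Delta_1\mid\mathcal F],\dots,\mathbb E[\hat\Delta_m\mid\mathcal F]\big)\,\mathbb E[N\mid\mathcal F].$$
Lemma 4 with $e=2h^2$ gives $|\mathbb E[Q_t\mid\mathcal F]|\le128h^2$ on $G$. Hence
$$\mathbb E\big[\mathbf 1_G\,(v_tQ_t-200|v_t|h_t^2)\big]\le0.\tag{4}$$

Write $\|\cdot\|$ for the $L^2$ norm given $\mathcal F$. Each probe has variance at most $4\le\Gamma$, so on $G$ the bound (3) also holds in this norm. It follows that $\|1-\hat\Delta_j/(10h)\|\le0.8$ and $\|N\|\le11h$. By independence, $\|\hat\Lambda\|\le1/(2h)$ and $\|Q_t\|\le65h$.

By Lemma 2, $G\cap\mathcal E=B_t\cap\mathcal E$. Since $65h+200h^2\le1$, Cauchy–Schwarz shows that removing $G\setminus\mathcal E$ from (4) changes its left side by at most $V\sqrt{\mathbb P(\mathcal E^c)}\le2VT^{-2}$. $\blacksquare$

### B.4 Proof of Theorem 1

**Safety.** We bound $p_t$ on $\mathcal E$. If Step 1 gives dose $1$, then $p(1,\bar c_t)\le\delta$ and $c_t\le\bar c_t-1/T$. Hence
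$$p_t\le\delta-\frac1T\min_{c\in[-1,2]}\phi(\tau-c).$$
In every other unbalanced round, $p_t\le\delta/20+p(1/T,1)\le\delta/2$.

In a balanced round $\zeta_t<1$, so $p(\zeta_t,\bar c_t)=\delta$. The derivative in $z$ at this point is
$$v_t=\tau\phi(b)/\zeta_t^2\in[\tau\phi(b),\,\tau\phi(b)/z_0^2].$$
By monotonicity and Taylor's theorem,
$$p(z,c_t)\le p(z,\bar c_t)\le\delta+v_t(z-\zeta_t)+M(z-\zeta_t)^2 .$$
Average this over the dose, using (1), Lemma 2 and the definition of $A$:
$$p_t\le\delta+v_t(Q_t-Ah^2)+36Mh^2\le\delta-h^2+v_t(Q_t-200h^2).$$

Since $h^2\ge1/T$, there is a constant $\kappa>0$ such that, on $\mathcal E$ and in every round,
$$p_t\le\delta-\kappa/T+\mathbf 1_{B_t}\,v_t(Q_t-200h_t^2).$$
For $\nu=2$ the last term is nonpositive, which proves conditional safety. In both parts of the theorem, Lemmas 1 and 3 give
$$\mathbb P(C_t>\tau)=\mathbb Ep_t\le\delta-\kappa/T+O(T^{-2})\le\delta .$$

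**Regret.** Replace $g(\alpha_t)$ in the regret by its conditional mean $\bar z_t$. The event $\mathcal E^c$ contributes $O(1)$, so we work on $\mathcal E$.

If $r_t<0$, then either the microdose is given in Step 1 or $|r_t|\le w_t$. In both cases the round costs at most $w_t$.

If $r_t\ge0$, then $\bar r_t\ge0$, and the round costs at most $w_t/\tau+r_t(\zeta_t-\bar z_t)$. In balanced rounds, (1) and Lemma 3 with $v_t=-(r_t)_+$ allow us to replace the second term, in expectation, by $(A+200)h_t^2+\lambda_t$. The total error from this replacement is $O(1/T)$. The second term is then bounded as follows.

- If $\zeta_t=1$, it is zero.
- If no cell is eligible, it is at most $1\le w_t/h_0^2$.
- If $I$ exists and $J$ does not, then $\lambda_t=0$ and $h_t^2\le h_*^2+4w_t$.
- If $J$ exists, we charge the round to $J$. The charge is $O(h_J^2)$, or $O(h_J)$ if the parent of $J$ is a top cell. This includes the case where $I$ does not exist, since then $h_J=h_0$ is a constant.

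A round charged to $J$ is a probe with conditional probability $\rho$. The expected number of such rounds therefore equals the expected sum of $1/\rho$ over the probes of $J$. A cell has at most $4m+1$ batches, so with $n=n(h_J)$ this sum is at most
$$(4m+1)\,\frac{20}\delta\sum_{i=0}^{n-1}\sqrt{\frac n{\max\{i,1\}}}=O(mn).$$

There are $1/h$ cells of width $h$, and at most ten of them have a top cell as parent. Their total expected charge is $O(m\,n(h)\,h)=O(m\Gamma h^{1-2\nu})$. Summing over the dyadic widths gives
$$\mathbb E\mathcal R(T)=O\big(W+Th_*^2+m\Gamma h_*^{1-2\nu}\big)=O\Big(W+T^{\frac{2\nu-1}{2\nu+1}}\log T\log(LT)\Big).$$
Lemma 1 completes the proof. $\blacksquare$

## C Regret Analysis – Lower Bounds

### C.1 The Hard Instances

Let $x_0=(1+(\tau-b)_+)/2\in[1/2,1)$. As $x$ ranges over $[x_0,1]$, the exposure $\zeta(x)=\tau/(b+x)$ ranges over a nondegenerate closed interval $S\subset(0,1)$. For these $x$ and all $z\in(0,1]$, writing $u=\tau/z-x$,
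$$\partial_z^2p(z,x)=\phi(u)\,\tau z^{-3}\,(u\tau/z-2)>0,$$
because $\tau/z>2$ and $u>1$.

This second derivative is bounded away from zero for $z\ge\frac12\min S$. That region contains the first half of the segment from $\zeta(x)$ to any $z\in[0,1]$. Taylor's formula with integral remainder therefore gives a constant $\kappa_1>0$ such that
$$\zeta(x)-z\ \ge\ \frac{\delta-p(z,x)}{v(x)}+\kappa_1\big(z-\zeta(x)\big)^2\tag{5}$$
for all $z\in[0,1]$ and $x\in[x_0,1]$, where $v(x)=\tau\phi(b)/\zeta(x)^2$.

Divide $S$ into $K\ge2$ bins of equal length $2h$, with centers $s_1,\dots,s_K$. Let $x_k\in[x_0,1]$ satisfy $\zeta(x_k)=s_k$, and draw the contexts independently and uniformly from $\{x_1,\dots,x_K\}$.

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. For $\sigma\in\{0,1\}^K$, define
$$g_\sigma(\alpha)=\alpha+\varepsilon\sum_{k=1}^K\sigma_k\,\varphi\Big(\frac{\alpha-s_k}h\Big),\qquad\varepsilon=\eta h^\ell .$$
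Here $\eta\le1/4$ is a constant, chosen last and sufficiently small. Then $g_\sigma\in\mathcal G^{(\ell)}$, and $g_\sigma$ maps each bin onto itself.

Call $\{\alpha:|\alpha-s_k|\le h/2\}$ the *core* of bin $k$. Flipping $\sigma_k$ changes $g_\sigma$ by exactly $\varepsilon$ on this core. Outside the core,
$$|g_\sigma(\alpha)-s_k|\ge h/4.\tag{6}$$

Let $P_\sigma$ be the law of the contexts, doses and signals, and let $\sigma^k$ be $\sigma$ with bit $k$ flipped. For $z,z'\in S$,
$$\mathrm{KL}\big(N(zx,z^2)\,\|\,N(z'x,z'^2)\big)=\log\frac{z'}z+\frac{z^2+(z-z')^2x^2}{2z'^2}-\frac12=O\big((z-z')^2\big).$$
The exposure of any dose depends on at most one bit. The chain rule thus gives $\sum_k\mathrm{KL}(P_\sigma\|P_{\sigma^k})=O(T\varepsilon^2)$. By Markov's inequality, at least half of the pairs $(\sigma,k)$ satisfy
$$\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le\kappa_2Th\varepsilon^2,\tag{7}$$
where $\kappa_2$ does not depend on $\eta$. We call these pairs *close*.

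We will use the following averaging fact. If $F\ge0$ and $F(\sigma,k)+F(\sigma^k,k)\ge\gamma$ for every close pair, then the average of $F$ over all pairs is at least $\gamma/4$.

### C.2 Proof of Theorem 2

Fix a round $t$. Let $\pi_k$ be the law of $\alpha_t$ given the earlier contexts, doses and signals, and given $X_t=x_k$. As a function of these observations, $\pi_k$ is determined by the algorithm and does not depend on $\sigma$.

In each part we bound the regret of round $t$ on average over $\sigma$. Summing over $t$ and taking the worst $\sigma$ then proves the claim.

**Part (a).** Take $K=\lceil T^{1/(\ell+1)}\rceil$, so that the right side of (7) is at most $\kappa_2\eta\varepsilon$. Define
$$F(\sigma,k)=s_k-\mathbb E_\sigma[g_\sigma(\alpha_t)\mid X_t=x_k].$$
Fixing $X_t=x_k$ leaves the contexts oblivious. Marginal safety and (5) therefore give
$$F(\sigma,k)\ge\kappa_1\,\mathbb E_\sigma\big[(g_\sigma(\alpha_t)-s_k)^2\mid X_t=x_k\big]\ge0.\tag{8}$$
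Since $x_k\ge1/2$, the expected regret of the round is at least $\frac1{2K}\sum_kF(\sigma,k)$.

Suppose that a close pair has $F(\sigma,k)+F(\sigma^k,k)<\varepsilon/4$. Let $g_0\le g_1$ be its two curves and put $f_i=g_i-s_k$. Let $\mathbb E_i$ denote expectation over $\alpha_t$ under $g_i$, given $X_t=x_k$.

By (8), $\mathbb E_if_i^2\le\varepsilon/(4\kappa_1)$. By (6) and $\ell\ge2$, under $g_0$ the dose misses the core with probability at most $4\eta/\kappa_1\le1/2$. Therefore
$$\mathbb E_0f_1\ge\mathbb E_0f_0+\varepsilon/2\ge\varepsilon/4,\qquad\text{whereas}\qquad\mathbb E_1f_1\le0 .$$
Since $|f_1-f_0|\le\varepsilon$, we also have $\mathbb E_0f_1^2+\mathbb E_1f_1^2\le(2+1/\kappa_1)\varepsilon$.

Let $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, where $P_0$ and $P_1$ are the two laws of $\alpha_t$. This quantity is at most the KL divergence in either direction [17, Lemma 2.4]. By data processing and (7), $H^2\le\kappa_2\eta\varepsilon$. Cauchy–Schwarz now gives
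$$\frac{\varepsilon^2}{16}\le(\mathbb E_0f_1-\mathbb E_1f_1)^2\le2H^2\,(\mathbb E_0f_1^2+\mathbb E_1f_1^2)\le2\kappa_2\eta\,(2+1/\kappa_1)\,\varepsilon^2,$$
which is false for small $\eta$.

Hence every close pair has $F(\sigma,k)+F(\sigma^k,k)\ge\varepsilon/4$. By the averaging fact, the total regret is $\Omega(T\varepsilon)=\Omega(T^{1/(\ell+1)})$.

**Part (b).** Take $K=\lceil T^{1/(2\ell+1)}\rceil$. By (7) and Pinsker's inequality, the two laws of a close pair have total variation distance at most $1/2$ when $\eta$ is small. Define the following functions of $\sigma$ and the past observations:
$$V_k=\int p(g_\sigma(\alpha),x_k)\,\pi_k(d\alpha),\qquad D_k=\int(g_\sigma(\alpha)-s_k)^2\,\pi_k(d\alpha),\qquad V^*=\max_kV_k .$$

Either safety hypothesis implies
$$\mathbb E_\sigma V^*\le\delta+K/T.\tag{9}$$

- Under marginal safety for adaptive contexts, let the contexts be i.i.d. before round $t$, and let $X_t$ be an $x_k$ that maximizes $V_k$. Then $\mathbb E_\sigma V^*=\mathbb P(C_t>\tau)\le\delta$.
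- Under conditional safety for oblivious contexts, fix $X_t=x_k$. Since $V_k$ is a conditional expectation of $p_t$, Jensen's inequality gives $\mathbb E_\sigma(V_k-\delta)_+\le1/T$. Summing over $k$ yields (9).

Let $\omega_k=x_k/v(x_k)$. These weights lie between two positive constants; write $\bar\omega$ for their mean. Let $k'$ be the cyclic successor of $k$, and set
$$G_k(\sigma)=|V_k-V_{k'}|+D_k+D_{k'}.$$
Note that $|V_k-V_{k'}|\le(V^*-V_k)+(V^*-V_{k'})$. By (5), the expected regret of the round given the past observations is at least
$$\frac1K\sum_k\Big[\omega_k(\delta-V_k)+\frac{\kappa_1}2D_k\Big]\ \ge\ \bar\omega(\delta-V^*)+\frac{\kappa_3}K\sum_kG_k(\sigma)\tag{10}$$
for a constant $\kappa_3>0$.

We claim that, for some constant $\kappa_4>0$ and every sequence of past observations,
$$G_k(\sigma)+G_k(\sigma^k)\ge\kappa_4\varepsilon.\tag{11}$$
This is immediate if $D_k+D_{k'}\ge\varepsilon$ under $\sigma$. Otherwise, (6) and $\ell\ge2$ show that each of $\pi_k$ and $\pi_{k'}$ puts mass at least $1-16\eta$ on its own core.

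On $S\times[x_0,1]$, the derivative $\partial_zp$ lies between positive constants $p_-$ and $p_+$. Flipping bit $k$ moves the curve in one direction, and only within bin $k$. It therefore changes $V_k$ by at least $p_-\varepsilon(1-16\eta)$ and $V_{k'}$ by at most $16\eta p_+\varepsilon$. For small $\eta$, the difference $V_k-V_{k'}$ changes by at least $p_-\varepsilon/2$. This proves (11).

For a close pair, integrate (11) against the measure $\min\{P_\sigma,P_{\sigma^k}\}$, whose mass is at least $1/2$. This gives
$$\mathbb E_\sigma G_k(\sigma)+\mathbb E_{\sigma^k}G_k(\sigma^k)\ge\kappa_4\varepsilon/2.$$
By (9), (10) and the averaging fact, the total regret is
$$\Omega(T\varepsilon)-O(K)=\Omega\big(T^{(\ell+1)/(2\ell+1)}\big).$$

**Part (c).** Take $K=\lceil T^{1/3}\rceil$. Close pairs again have total variation distance at most $1/2$. Define
$$F(\sigma,k)=\mathbb E_\sigma\big[\,|g_\sigma(\alpha_t)-s_k|\ \big|\ X_t=x_k\big].$$
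The dose is infeasible with probability at most $1/T$, so the expected regret of the round is at least $\frac1{2K}\sum_kF(\sigma,k)-2/T$.

Every dose satisfies $|g_\sigma(\alpha)-s_k|+|g_{\sigma^k}(\alpha)-s_k|\ge\varepsilon$. On the core this is the triangle inequality, and elsewhere it follows from (6). Hence $F(\sigma,k)+F(\sigma^k,k)\ge\varepsilon/2$ for close pairs. The total regret is $\Omega(T\varepsilon)-2=\Omega(T^{2/3})$. $\blacksquare$

## D Distinct Reward and Cost Curves

### D.1 Proof of Theorem 3

**Part (a).** Let $x_0=(1+(\tau-b)_+)/2$ and $z=\zeta(x_0)\in(0,1)$. With $u=z^{1/k}$ and $v=(1-z)^{1/k}$, define
$$g_c(\alpha)=z+\big((u+v)\alpha-u\big)^k .$$
This is an increasing bijection of $[0,1]$. For $0\le s\le z$,
$$g_c^{-1}(z)-g_c^{-1}(z-s)=\frac{s^{1/k}}{u+v}\ge\frac{s^{1/k}}2.\tag{12}$$

Take $X_t=1$ and $\theta^*=1$, and compare the instances $\mu^*=x_0$ and $\mu^*=x_0+T^{-1/2}$. Both are admissible for large $T$. Each round contributes at most $1/(2T)$ to their KL divergence, so their total variation distance is at most $1/2$.

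In the second instance, the largest feasible exposure is $z-s$ with $s=\Omega(T^{-1/2})$. A dose-wise safe algorithm keeps every dose at or below $g_c^{-1}(z-s)$ with probability at least $1-1/T$ there. It therefore does so with probability at least $1/2-1/T$ in the first instance, where by (12) this costs at least $Ts^{1/k}/2$.

The regret can be negative only if some dose is infeasible, and that event lowers the expectation by at most $1$. Thus $\mathbb E\mathcal R(T)=\Omega(T^{1-1/(2k)})$.

**Part (b).** Compute the bounds of Section 3.1 with every round regular. As the microdose, take a positive dose at which both curves are at most $1/T$. If $\bar r_t<0$, give the microdose. Otherwise give
$$a_t=g_c^{-1}\big(\zeta(\bar c_t-w_t)\big)$$
with probability $q_t=(1-4w_t/\delta)_+$, and the microdose with the remaining probability. The bounds on $\mathbb P(\mathcal E_1)$ and $W$ in A.1 remain valid.

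On $\mathcal E_1$ we have $0\le c_t-(\bar c_t-w_t)\le w_t$. Since $p$ is $1$-Lipschitz in $c$, the dose $a_t$ causes a violation with probability at most $\delta+w_t$. The microdose does so with probability at most $\delta/2$. Whenever $a_t$ has positive probability,
$$p_t\le q_t(\delta+w_t)+(1-q_t)\frac\delta2\le\delta-w_t\le\delta-\frac1T,$$
and otherwise $p_t\le\delta/2$. Since $\mathbb P(\mathcal E_1^c)\le2T^{-4}$, both safety guarantees follow.

On $\mathcal E_1$, the dose $a_t$ is at least the largest feasible dose. A round with $r_t\ge0$ therefore costs at most $1-q_t\le4w_t/\delta$ in conditional expectation. A round with $r_t<0$ costs at most $w_t$, as in B.4. Hence $\mathbb E\mathcal R(T)=O(W)=O(d\sqrt T\log T)$. $\blacksquare$
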